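# Identifiability beyond equivalence: likelihood identities and memory bounds for quantum and post-quantum models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two models can generate different stochastic processes and still be impossible to tell apart with certainty from one infinitely long record. Equivalence of two models is a linear identity between their likelihoods, whereas perfect distinguishability is a quadratic one. For finite-dimensional classical, quantum and post-quantum models over a finite alphabet, we give a finite criterion for every homogeneous polynomial identity between likelihoods. For valid models with rational entries, all identities of any fixed degree can be computed in polynomial time. Degree one is the identifiability problem solved by Riechers and Elliott. Degree two extends to quantum and post-quantum models the distinguishability test that Chen and Kiefer found for classical ones. For stationary processes, the quadratic identities also yield a stronger lower bound on quantum memory: $d\ge\sqrt{\ell_{\min}}$ becomes $d\ge\sum_i\lceil\sqrt{\ell_i}\rceil$, for a canonical partition $\ell_{\min}=\sum_i\ell_i$ of the rank. Every partition occurs in a process that attains this bound.

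## I. Introduction

An observer choosing between models of a source usually has one record to work with. Whether the candidates predict the same statistics is the *identifiability problem* [1]. Building on Upper's theory of generalized hidden Markov models [2], Riechers and Elliott [3] showed that finitely many word probabilities settle this problem for classical, quantum and post-quantum models alike. They deduced that a process of rank $\ell_{\min}$ needs a quantum memory of dimension at least $\sqrt{\ell_{\min}}$.

When their test reports that two models differ, it leaves open whether the record will ever reveal which one produced it. For classical models, Chen and Kiefer [4] decide this in polynomial time. They look for a word after which the two memory states contain equivalent positive parts. That criterion fails for quantum memories, where two pure states can overlap without sharing any positive part. For quantum measurement records, Benoist, Greggio and Pellegrini [5] separate components that have different long-run frequencies. However, two models can be perfectly distinguishable even when all such frequencies agree. We know of no earlier decision procedure for general quantum or post-quantum models.

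Here we show that both questions are low-degree cases of one solvable problem: deciding whether the likelihoods that several models assign to the infinite record satisfy a homogeneous polynomial equation. Our solution needs no stationarity, ergodicity or purification assumption.

Section II sets up the problem. Section III gives the criterion and states the polynomial-time result for rational models and fixed degree. Section IV uses the quadratic case to strengthen the memory bound of Ref. [3] for stationary processes. The algorithm and the examples are in the appendices.

## II. Framework

### A. Processes and their models

Fix a finite alphabet $\mathcal X$. A *process* is a probability measure $P$ on the set $\mathcal X^{\mathbb N}$ of records. We write $\omega_n$ for the first $n$ symbols of a record $\omega$, and $P(w)$ for the probability that the record begins with the word $w$.

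A *generalized hidden Markov model* (GHMM) assigns probabilities by
$$P(w)=\eta_0T^w\mathbf 1,\qquad T^{x_1\cdots x_n}=T^{x_1}\cdots T^{x_n},$$
with a real row vector $\eta_0$, real square matrices $T^x$, and a column vector $\mathbf 1$ fixed by $\sum_xT^x$. We always assume that the model is *valid*, meaning that these numbers define a process. Classical hidden Markov models (HMMs) are those with nonnegative entries.

A *quantum hidden Markov model* (QHMM) of dimension $d$ consists of a density operator $\sigma_0$ on $\mathbb C^d$ and completely positive maps $A_x$ whose sum preserves the trace. It generates
$$P(x_1\cdots x_n)=\operatorname{tr}A_{x_n}\cdots A_{x_1}(\sigma_0).$$
In a basis of Hermitian matrices, this is a GHMM of dimension $d^2$. Some GHMMs have no finite-dimensional quantum counterpart [6]. We call a model *rational* if it is given by rational GHMM entries, written in binary.

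### B. The joint standard model

Let $P_1,\dots,P_k$ be generated by models of any of these kinds. Following Refs. [2,3], we pass to coordinates that depend only on the processes. For a signed measure $\mu$, define $\mu T^w$ by $(\mu T^w)(u)=\mu(wu)$. The *joint history space* is
$$\mathcal H=\operatorname{span}\{P_iT^w:1\le i\le k,\ w\in\mathcal X^*\}.$$
Its dimension $\ell$ is at most the sum of the GHMM dimensions. For a single process, $\ell$ is the rank $\ell_{\min}$.

Choose a basis $\mu_1,\dots,\mu_\ell$ of $\mathcal H$ from the conditional laws $P_iT^w/P_i(w)$, and identify measures in $\mathcal H$ with row vectors. Each $T^x$ is then a matrix, and $\eta(u)=\eta T^u\mathbf 1$, where $\mathbf 1$ is the all-ones column.

A measure is determined by its values on words, so the columns $T^u\mathbf 1$ span $\mathbb R^\ell$. Fix a finite wordlist $\Omega_f$ whose columns span. Words of length less than $\ell$ suffice: once increasing the length fails to enlarge the span, the span is invariant and never grows again.

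Put $\nu=\sum_j\mu_j$, and let $m(\omega)$ be the column of densities $d\mu_j/d\nu$. The density of $\eta\in\mathcal H$ is $\eta m$. Hence
$$\eta m=0\ \ \nu\text{-a.e.}\quad\Longleftrightarrow\quad\eta=0.\tag{1}$$

### C. Likelihood identities

**Definition 1.** Let $p_i$ be the density of $P_i$ with respect to a common finite dominating measure. A real homogeneous polynomial $F$ of degree $q\ge1$ is a *likelihood identity* if $F(p_1,\dots,p_k)=0$ almost everywhere.

By homogeneity, the choice of dominating measure is immaterial. With equal priors, the posterior given the whole record is proportional to $(p_1,\dots,p_k)$. Likelihood identities are thus the algebraic constraints on what the observer can end up believing.

| Identity | Meaning |
|---|---|
| $p_1-p_2$ | The two models generate the same process. |
| $p_1p_2$ | One record identifies the model almost surely, written $P_1\perp P_2$. |
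| $p_1p_2(p_1-p_2)$ | Almost every record is either conclusive or uninformative. |
| $p_1\cdots p_k$ | Almost every record rules out at least one model. |

## III. What can a single record reveal?

The vector $m$ depends on infinitely many symbols and can take uncountably many values. We will describe the polynomials that vanish on it using only the matrices $T^x$.

**Definition 2.** Let $\mathcal V_q$ be the space of real homogeneous polynomials of degree $q$ in a column $y\in\mathbb R^\ell$. Its dimension is $N=\binom{\ell+q-1}{q}$. A *power* is a polynomial $r^q:y\mapsto(ry)^q$ with $r\ne0$. A subspace is *invariant* if it is closed under each map $G\mapsto G\circ T^x$. We write
$$\langle G\rangle=\operatorname{span}\{G\circ T^w:w\in\mathcal X^*\},\qquad \mathcal I_q=\{G\in\mathcal V_q:G(m)=0\ \ \nu\text{-a.e.}\}.$$

**Definition 3.** Let $\Sigma$ be the closure of $\{cT^w:c\ge0,\ w\in\mathcal X^*\}$.

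The set $\Sigma$ is closed under products. Any subspace of $\mathcal H$ or $\mathcal V_q$ that is invariant under the $T^x$ is invariant under $\Sigma$.

Our first step is a standard form of the merging of opinions [7]. It will be used for two different families of measures.

**Proposition 1.** *Let $\mu_1,\dots,\mu_\ell$ be any finite nonnegative measures on $\mathcal X^{\mathbb N}$, with sum $\nu$ and density column $m$. Put $m_w=(\mu_j(w)/\nu(w))_j$. For $\nu$-almost every $\omega$, we have $m_{\omega_n}\to m(\omega)$, and for all $j$ and all words $u$,*
$$\frac{\mu_j(\omega_nu)}{\nu(\omega_n)}-\frac{\mu_j(\omega_n)}{\nu(\omega_n)}\,\frac{\nu(\omega_nu)}{\nu(\omega_n)}\longrightarrow0.\tag{2}$$

**Proof.** The sequence $m_{\omega_n}$ is a bounded martingale with limit $m$. Its increments are orthogonal, so
$$\sum_w\nu(wu)\|m_{wu}-m_w\|^2\le\sum_n\int\|m_{\omega_{n+|u|}}-m_{\omega_n}\|^2\,d\nu<\infty.$$
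The expressions in (2) are the components of $\Delta(\omega_n)$, where $\Delta(w)=\frac{\nu(wu)}{\nu(w)}(m_{wu}-m_w)$, read as zero if $\nu(wu)=0$. Since $\nu(wu)\le\nu(w)$, the first sum above bounds $\sum_n\int\|\Delta(\omega_n)\|^2d\nu$. Thus $\Delta(\omega_n)\to0$ almost everywhere, and there are only countably many words $u$. ∎

Return to the joint standard model. We take $m(\omega)$ to be $\lim_nm_{\omega_n}$ wherever that limit exists, and call $\omega$ *regular* if Proposition 1 holds at $\omega$.

Martingale proofs that matrix products approach rank one appear in the theory of random matrix products [8] and, under a purification hypothesis, for quantum trajectories [9]. We use the same idea. No such hypothesis is needed here, because $\mathcal H$ has no unobservable directions.

**Proposition 2.** *If $\omega$ is regular, the matrices $T^{\omega_n}/\nu(\omega_n)$ are bounded. Each limit point lies in $\Sigma$ and equals $m(\omega)r$ for some probability measure $r\in\mathcal H$.*

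**Proof.** The entries of $T^wT^u\mathbf 1/\nu(w)$ are $\mu_j(wu)/\nu(w)\in[0,1]$. The columns $T^u\mathbf 1$ span, which gives boundedness. Let $R$ be a limit point, and put $r=\nu R$. This is a limit of probability measures in $\mathcal H$, and so is one itself. Equation (2) gives $RT^u\mathbf 1=m(\omega)\,rT^u\mathbf 1$ for all $u$. Hence $R=m(\omega)r$. ∎

**Proposition 3.** *The space $\mathcal I_q$ is the largest invariant subspace of $\mathcal V_q$ that contains no power. The same holds for its complexification, with powers of complex linear forms.*

**Proof.** We first show invariance. Let $c$ be the density of $\nu T^x$ with respect to $\nu$. Taking limits in
$$T^xm_w=\frac{\nu(xw)}{\nu(w)}\,m_{xw}$$
shows, for almost every $\omega$, that $T^xm(\omega)=0$ if $c(\omega)=0$, and that $T^xm(\omega)=c(\omega)m(x\omega)$ otherwise. Suppose $G(m)=0$ outside a $\nu$-null set $D$. The set $\{\omega:x\omega\in D\}$ is $\nu T^x$-null, so it meets $\{c>0\}$ in a $\nu$-null set. Therefore $G(T^xm)=0$ almost everywhere.

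By (1), $\mathcal I_q$ contains no power.

If $G\notin\mathcal I_q$, choose a regular $\omega$ with $G(m(\omega))\ne0$, and take $r$ from Proposition 2. Then $\langle G\rangle$ contains
$$G\circ\bigl(m(\omega)r\bigr)=G(m(\omega))\,r^q.$$
Every invariant subspace containing $G$ therefore contains a power. All three steps apply with complex coefficients, since $m$ is real. ∎

To state the criterion in terms of observable probabilities, introduce a variable $z_u$ for each $u\in\Omega_f$, and put
$$F_w(z)=F\Bigl(\sum_{u\in\Omega_f}z_uP_1(wu),\ \dots,\ \sum_{u\in\Omega_f}z_uP_k(wu)\Bigr).$$

**Theorem 1.** *Let $P_1,\dots,P_k$ be generated by finite-dimensional HMMs, QHMMs or valid GHMMs over a common finite alphabet.*

1. *A homogeneous polynomial $F$ of degree $q\ge1$ is a likelihood identity if and only if*
$$\operatorname{span}\Bigl\{F_w:|w|<\tbinom{\ell+q-1}{q}\Bigr\}$$
*contains no $q$-th power of a nonzero linear form.*
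2. *For each fixed $q$, a deterministic polynomial-time algorithm takes rational models and returns a rational basis of all their likelihood identities of degree $q$.*

**Proof.** Put $G(y)=F(P_1y,\dots,P_ky)$. Then $F$ is a likelihood identity exactly when $G\in\mathcal I_q$. By Proposition 3, this holds exactly when $\langle G\rangle$ contains no power. The spanning argument of Sec. II B shows that words of length less than $N$ span $\langle G\rangle$.

Now $F_w(z)=G(T^wy(z))$, where $y(z)=\sum_uz_uT^u\mathbf 1$. The map $z\mapsto y(z)$ has a linear right inverse. A polynomial in $y$ is therefore a power if and only if its pullback to $z$ is one. This proves part 1.

Appendix A computes a rational basis of $\mathcal I_q$ in polynomial time. Taking its preimage under the rational linear map $F\mapsto G$ proves part 2. ∎

In degree one, every nonzero polynomial is a power. For $F=p_1-p_2$, the criterion thus asks that $P_1(wu)=P_2(wu)$ on finite lists of histories and futures. This is the test in Theorem 1 of Ref. [3], written with joint wordlists. Degree two has a geometric form.

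**Corollary 1.** *We have $P_1\perp P_2$ if and only if some inner product on $\mathcal H$ makes $P_1T^w$ and $P_2T^w$ orthogonal for all $|w|<\ell(\ell+1)/2$. For rational models, this is decidable in polynomial time.*

**Proof.** Take $G(y)=(P_1y)(P_2y)$. If $P_1\perp P_2$, then $\langle G\rangle\subseteq\mathcal I_2$, and the inner product $(\eta,\eta')=\int(\eta m)(\eta'm)\,d\nu$ works. Conversely, an inner product defines a linear functional $(\eta y)(\eta'y)\mapsto(\eta,\eta')$ on $\mathcal V_2$ that is positive on every power. If it vanishes on $\langle G\rangle$, then $\langle G\rangle$ contains no power. The last assertion is Theorem 1(2). ∎

To see why the classical criterion [4] does not carry over, take a qubit measurement with positive definite effects $M_x$ that span the Hermitian matrices. Let $A_x(\rho)=M_x^{1/2}\rho M_x^{1/2}$. Two distinct, nonorthogonal pure initial states cannot be perfectly distinguished. Yet after every word they remain distinct pure states with different future laws, so they never contain equivalent nonzero positive parts.

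If no time bound is required, all degrees can be treated at once.

**Corollary 2.** *For rational models, one can compute finitely many generators of the ideal generated by all likelihood identities.*

**Proof.** The Zariski closure of a finitely generated semigroup of rational matrices is computable [10]. Let $\overline\Sigma$ be the complex Zariski closure of the semigroup generated by $2I$ and the $T^x$. It contains $\Sigma$. For $R\in\overline\Sigma$, the polynomial $G\circ R$ lies in the complex span of $\langle G\rangle$, because this is a Zariski-closed condition on $R$.

If $G\in\mathcal I_q$ and $\operatorname{rank}R\le1$, then $G\circ R$ is a multiple of a power, and so vanishes by Proposition 3. Conversely, if $G\circ R=0$ for all such $R$, then $G\in\mathcal I_q$ by Proposition 2. The required ideal is therefore that of the constructible cone
$$\{(P_1Ry,\dots,P_kRy):R\in\overline\Sigma,\ \operatorname{rank}R\le1,\ y\in\mathbb C^\ell\},$$
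which elimination theory computes. ∎

Three natural attempts to go further meet obstacles. The first concerns the known fact that words of length $d^2+d'^2-1$ decide equivalence of QHMMs of dimensions $d$ and $d'$ [3,11].

**Proposition 4.**

1. *For all $d,d'\ge1$, there are inequivalent binary QHMMs of these dimensions that agree on all words of length at most $d^2+d'^2-2$.*
2. *When $k$ is part of the input, deciding the identity $p_1\cdots p_k$ is PSPACE-hard, even for rational HMMs.*
3. *Absolute continuity, $P_1\ll P_2$, is undecidable for rational QHMMs.*

The constructions are given in Appendices B 2 and B 3.

## IV. Sharpening the bound on quantum memory

Theorem 2 of Ref. [3] obtains $d\ge\sqrt{\ell_{\min}}$ by counting linearly independent memory states. Related work gives a spectral bound [12], a rank bound for quantum processes [13], and families with a quadratic memory advantage [14]. Counting alone ignores the fact that perfectly distinguishable futures need orthogonal memory states. We use the quadratic identities to find a canonical family of such futures.

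In this section, $P$ is a stationary process of finite rank $\ell=\ell_{\min}$, extended to negative times.

**Definition 4.** An event is *common* if it agrees almost surely both with an event of the past and with an event of the future. The *blocks* $Z_i$ of $P$ are the atoms among the common events. The *block rank* $\ell_i$ is the rank of the matrix
$$\bigl[\Pr(X_{-|w|:0}=w,\ Z_i,\ X_{0:|u|}=u)\bigr]_{w,u\in\mathcal X^*},$$
where $X_{a:b}=X_a\cdots X_{b-1}$.

The block label is the common variable of past and future in the sense of Gács and Körner [15]. It need not be determined by any finite window.

**Proposition 5.** *There are finitely many blocks, they partition the probability space, and $\sum_i\ell_i=\ell_{\min}$. The block ranks can be computed in polynomial time from any rational model of $P$.*

**Proof.** Let $\pi$ be the row vector of $P$. Stationarity gives $PT^w\le P$, so $P$ and $\nu$ have the same null sets. The bounded martingale limits
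$$f=\lim_n\frac{T^{X_{0:n}}\mathbf 1}{P(X_{0:n})}=\frac{m}{\pi m},\qquad g=\lim_n\frac{\pi T^{X_{-n:0}}}{P(X_{-n:0})}$$
satisfy $\mathbb E[f;X_{0:|u|}=u]=T^u\mathbf 1$ and $\mathbb E[g;X_{-|w|:0}=w]=\pi T^w$. Hence neither is confined almost surely to a proper subspace. Multiplying these two equations also shows that the joint law of past and future has density $gf$ with respect to the product of their marginals.

For a common event $Z$, let $U_Z$ and $V_Z$ be the smallest subspaces containing $g$ and $f$, respectively, almost surely on $Z$. The density vanishes when the past lies in $Z$ and the future does not, or the reverse. Thus $U_ZV_{Z^c}=U_{Z^c}V_Z=0$. Both $U_Z+U_{Z^c}$ and $V_Z+V_{Z^c}$ are the full space, so both sums are direct. The projection $B_Z$ onto $U_Z$ along $U_{Z^c}$ then satisfies
$$gB_Z=1_Z\,g,\qquad B_Zf=1_Z\,f\qquad\text{almost surely}.\tag{3}$$

Disjoint common events of positive probability give nonzero projections with zero product. There are therefore at most $\ell$ blocks, they partition the space, and their projections $B_i$ sum to $I$. The matrix in Definition 4 has entries $\pi T^wB_iT^u\mathbf 1$. So $\ell_i=\operatorname{rank}B_i$, and these ranks sum to $\ell$.

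To compute them, let $\mathcal C$ be the space of matrices $B$ for which $gB=\beta g$ and $Bf=\beta'f$ almost surely, with random scalars $\beta,\beta'$. Under the joint law $gf>0$, so evaluating $gBf$ in two ways gives $\beta=\beta'$. This scalar is a function of the past and also of the future, so it is constant on each block. Together with (3), this gives $\mathcal C=\operatorname{span}\{B_i\}$.

Membership in $\mathcal C$ says that all $2\times2$ minors of the pairs $(gB,g)$ and $(Bf,f)$ vanish almost surely. These minors are quadratic forms in $g$ or $f$, with coefficients linear in $B$. Appendix A computes the quadratic forms that vanish at $f$. It also computes those that vanish at $g$: the transposed GHMM $(\mathbf 1^\top,T^{x\top},\pi^\top)$ is a minimal model of the time-reversed process, and its vector $f$ is $g^\top$.

A rational linear system now yields a basis of $\mathcal C$. Choose an element with $\dim\mathcal C$ distinct eigenvalues, as in step 3 of Appendix A 3. Their multiplicities are the $\ell_i$. ∎

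**Theorem 2.** *Every QHMM that generates a stationary process with block ranks $\ell_1,\dots,\ell_s$ has dimension*
$$d\ \ge\ \sum_{i=1}^s\bigl\lceil\sqrt{\ell_i}\,\bigr\rceil\ \ge\ \bigl\lceil\sqrt{\ell_{\min}}\,\bigr\rceil.$$

**Proof.** For each $i$, choose $\ell_i$ linearly independent values of $g$ in $U_{Z_i}$. Each is a limit of conditional laws $P(\cdot\,|w)$, and each such law is generated by the memory state reached after $w$. By compactness, each chosen value is the law generated by some density operator. The law depends linearly on the operator, so the operators chosen for block $i$ are linearly independent. Their supports therefore span a space of dimension at least $\lceil\sqrt{\ell_i}\rceil$.

A measure $\eta\in U_{Z_i}$ has density $\eta f=\eta B_if$ with respect to $P$. By (3), it is carried by $Z_i$. Laws from different blocks are thus mutually singular. Reading $n$ outputs is a measurement on the memory, so it cannot increase trace distance. Letting $n\to\infty$ shows that operators from different blocks are at maximal trace distance, and hence have orthogonal supports. Adding dimensions gives the first inequality. The second follows from $\sum_i\ell_i=\ell_{\min}$. ∎

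The orthogonality step parallels the additivity of positive semidefinite rank over diagonal blocks [16]. Proposition 5 makes it effective when the blocks depend on infinite records.

The gain can be quadratic. Consider the stationary process formed by concatenating the words $0$ and $1111$, chosen independently with probabilities $p$ and $1-p$. The number of ones since the last zero, modulo four, can also be read from the future. Given this number, past and future are independent. There are thus four blocks of rank one. Theorem 2 gives the exact value $d=4$ for every $0<p<1$, whereas the rank bound gives only $d\ge2$.

Reference [3] exhibits equality in its bound at $\ell_{\min}=4$. The new bound is attained for every possible list of block ranks.

**Theorem 3.** *For any positive integers $\ell_1,\dots,\ell_s$, some stationary ergodic process has these block ranks and minimal quantum dimension exactly $\sum_i\lceil\sqrt{\ell_i}\rceil$.*

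The construction, whose alphabet depends on the list, is in Appendix B 1.

## V. Conclusion

The standard GHMM supports more than a test of equivalence. A homogeneous polynomial relation holds between likelihoods precisely when the invariant space it generates contains no power of a linear form. For rational models and fixed degree, this leads to a polynomial-time algorithm, whatever the physics of the memory. For stationary processes, the quadratic relations give the best lower bound on quantum dimension that depends only on the block ranks.

That bound is not exact for every process, since finite rank does not guarantee a finite quantum model [6]. Our algorithms also require exact input. It would be useful to know how far they extend to models estimated from data.

## Appendix A: Computing the likelihood identities

We avoid searching for powers directly. Instead we replace them by eigenvectors of the single operator
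$$\Phi G=\sum_xG\circ T^x.$$

### 1. Minimal invariant subspaces

Call a subspace of $\mathcal H$ *minimal* if it is minimal among the nonzero subspaces invariant under all $T^x$.

**Lemma 1.**

1. *There are at most $\ell$ minimal subspaces $S_1,\dots,S_c$, and their sum is direct. Each contains a probability measure.*
2. *For every nonzero $\eta\in\mathcal H$, some $R\in\Sigma$ makes $\eta R$ a nonzero multiple of a probability measure in some $S_j$.*
3. *The linear maps on $\bigoplus_jS_j$ that commute with all $T^x$ are exactly those acting as a scalar on each $S_j$.*

**Proof.** Let $S$ be a nonzero invariant subspace. By (1), some regular record has $Sm\ne0$. For any such record, and any $r$ from Proposition 2, the inclusion $Smr\subseteq S$ gives
$$r\in S.\tag{4}$$

Distinct minimal subspaces intersect in zero. By (4), at most one of them has $Sm\ne0$ at any regular record. A vanishing sum of vectors from distinct minimal subspaces therefore has every term zero, by (1). This proves part 1.

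For part 2, take a minimal $S_j$ inside $\operatorname{span}\{\eta T^u\}$, and a regular record with $S_jm\ne0$. Some word $u$ has $\eta T^um\ne0$. Then $R=T^umr$ works, by (4).

For part 3, let $B$ commute with the $T^x$, and hence with $\Sigma$, on $\bigoplus_jS_j$. Choose $\eta\in S_j$ and a regular record with $\eta m\ne0$. Then $(\eta m)\,rB=(\eta Bm)\,r$, so $r\in S_j$ is an eigenvector of $B$. Its eigenspace is invariant, and so contains $S_j$. The converse is immediate. ∎

### 2. Eigenvectors that stand in for powers

For a minimal subspace $S$, let $\mathcal V_q(S)$ be the span of products of $q$ linear forms from $S$. Let $\lambda$ be the spectral radius of $\Phi$ on $\mathcal V_q(S)$, and let $E$ be its $\lambda$-eigenspace there.

**Lemma 2.** *For every probability measure $r\in S$, the space $\langle r^q\rangle$ contains a nonzero element of $E$. Moreover, $E\cap\mathcal I_q=\{0\}$.*

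The proof reweights words by the $q$-th power of their size, as is done for random matrix products [17]. It also uses the Perron–Frobenius theorem for cones [18]: a linear map preserving a closed, pointed, finite-dimensional convex cone with nonempty interior has an eigenvector in that cone whose eigenvalue is its spectral radius.

**Proof.** *A positive eigenfunctional.* Let $C$ be the cone of nonnegative measures in $S$. It is closed, pointed and invariant. It spans $S$, by Lemma 1 and minimality. Its dual cone $C^*\subset S^*$ therefore has nonempty interior and a compact base.

Each $y\in C^*$ gives an evaluation functional on $\mathcal V_q(S)$, sending $\mu^q$ to $y(\mu)^q$. These functionals generate a convex cone with a compact base, and they span the dual of $\mathcal V_q(S)$. The adjoint of $\Phi$ preserves this cone. Hence there is a nonzero functional $h$ with
$$h\circ\Phi=\lambda h,\qquad h(\mu^q)=\sum_ay_a(\mu)^q,$$
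for finitely many $y_a\in C^*$.

Suppose $h(\mu^q)=0$ for some nonzero $\mu\in C$. The identity $\sum_{|w|=n}h((\mu T^w)^q)=\lambda^nh(\mu^q)$ has nonnegative terms, so every $y_a$ vanishes on every $\mu T^w$. These vectors span $S$, contradicting $h\ne0$. By compactness,
$$h(\mu^q)\asymp\|\mu\|^q\qquad(\mu\in C),\tag{5}$$
where $\asymp$ means that each side is bounded by a constant times the other. For nonzero $\mu\in C$, some $\mu T^x$ is nonzero, so also $\lambda>0$.

*The first assertion.* The averages $n^{-1}\sum_{t<n}\lambda^{-t}\Phi^tr^q$ lie in $\langle r^q\rangle$. They are sums of powers of elements of $C$, and $h$ takes the same positive value on all of them. By (5) they are bounded, as are the individual terms $\lambda^{-t}\Phi^tr^q$. Any limit point of the averages is therefore a nonzero element of $E$.

*Rank one after reweighting.* Choose a basis $\xi_1,\dots,\xi_b$ of $S$ consisting of probability measures. Define
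$$\tilde\mu_i(w)=\lambda^{-|w|}h\bigl((\xi_iT^w)^q\bigr),\qquad\tilde\nu=\sum_i\tilde\mu_i.$$
The eigenvalue equation gives $\sum_x\tilde\mu_i(wx)=\tilde\mu_i(w)$, so these are finite nonnegative measures. Write $\|T^w\|_S$ for the norm of the restriction of $T^w$ to $S$. By (5),
$$\tilde\nu(w)\asymp\lambda^{-|w|}\|T^w\|_S^q.\tag{6}$$

Apply Proposition 1 to the $\tilde\mu_i$, and take a record $\omega$ at which it holds. Let $R$ be any limit point of $T^{\omega_n}|_S/\|T^{\omega_n}\|_S$. The measures $\rho_i=\xi_iR$ lie in $C$ and are not all zero. In the limit, (2) becomes
$$h\bigl((\rho_iT^u)^q\bigr)=c_i\sum_jh\bigl((\rho_jT^u)^q\bigr),\qquad c_i=\frac{h(\rho_i^q)}{\sum_jh(\rho_j^q)}.$$
By homogeneity and continuity, this remains true when $T^u$ is replaced by any element of $\Sigma$.

Substitute $m(\omega')r'$, where $\omega'$ is regular for the original measure $\nu$ and $Sm(\omega')\ne0$. By (4) and (5), we may cancel the factor $h(r'^q)>0$. This leaves
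$$(\rho_im)^q=c_i\sum_j(\rho_jm)^q\qquad\nu\text{-a.e.},$$
the equation being trivial where $Sm=0$. The densities $\rho_im$ are nonnegative. Taking $q$-th roots and using (1) shows that all the $\rho_i$ are multiples of one measure.

*The second assertion.* Let $G\in\mathcal V_q(S)\cap\mathcal I_q$. The sequence $G\circ T^{\omega_n}/\|T^{\omega_n}\|_S^q$ is bounded, uniformly in $\omega$. For $\tilde\nu$-almost every $\omega$, the preceding step shows that each of its limit points is a multiple of a power. These limit points lie in $\mathcal I_q$, so they are zero. Equation (6) and bounded convergence give
$$\lambda^{-n}\|\Phi^nG\|\le\lambda^{-n}\sum_{|w|=n}\|G\circ T^w\|\le\text{const}\int\frac{\|G\circ T^{\omega_n}\|}{\|T^{\omega_n}\|_S^q}\,d\tilde\nu\longrightarrow0.$$
If also $G\in E$, the left side equals $\|G\|$. Thus $G=0$. ∎

Write $\lambda_j$ and $E_j$ for the eigenvalue and eigenspace belonging to $S_j$. Let $\mathcal A$ be the algebra spanned by the operators $G\mapsto G\circ T^w$ on $\mathcal V_q$. Being closed, it contains $G\mapsto G\circ R$ for each $R\in\Sigma$. Put
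$$\mathcal J_j=\{a\in\mathcal A:a(\mathcal V_q)\subseteq E_j\}.$$

**Lemma 3.** *A polynomial $G$ lies in $\mathcal I_q$ if and only if $aG=0$ for all $j$ and all $a\in\mathcal J_j$. For rational models, $\mathcal I_q$ has a rational basis.*

**Proof.** If $G\in\mathcal I_q$ and $a\in\mathcal J_j$, then $aG\in\mathcal I_q\cap E_j=\{0\}$.

If $G\notin\mathcal I_q$, fix a regular record with $G(m)\ne0$. By Proposition 2 and Lemma 1(2), $\Sigma$ contains a nonzero multiple of $mr'$, where $r'$ is a probability measure in some $S_j$. So $\mathcal A$ contains the operator $H\mapsto H(m)\,r'^q$. By Lemma 2, some element of $\mathcal A$ sends $r'^q$ to a nonzero $Y\in E_j$. The composite $a:H\mapsto H(m)Y$ lies in $\mathcal J_j$, and $aG\ne0$.

If the $T^x$ are rational, every field automorphism of $\mathbb C$ preserves the complex description of $\mathcal I_q$ in Proposition 3. The reduced echelon basis of $\mathcal I_q$ is then fixed by all such automorphisms, so its entries are rational. ∎

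### 3. The algorithm

*Input:* valid rational models. *Output:* a rational basis of $\mathcal I_q$.

1. Compute the joint standard model, by applying the usual spanning procedure [2,19] to the direct sum of the input models.
2. Compute the algebra $\mathcal B$ spanned by the $T^w$. Its radical is $\{B\in\mathcal B:\operatorname{tr}(BB')=0\text{ for all }B'\in\mathcal B\}$, by Dickson's criterion [20]. The rows annihilated by the radical form the sum of the minimal subspaces, $\bigoplus_jS_j$.
3. Find a rational basis $D_1,\dots,D_c$ of the maps on this sum that commute with the $T^x$. Try $t=1,\dots,c^3$ until $\sum_it^{i-1}D_i$ has $c$ distinct eigenvalues $\beta_j$. Its eigenspaces are the $S_j$.
4. For each $j$ separately, find $\lambda_j$ as the largest real eigenvalue of $\Phi$ on $\mathcal V_q(S_j)$. Compute $E_j$ and $\mathcal J_j$ by linear algebra over $K_j=\mathbb Q(\beta_j,\lambda_j)$.
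5. For each $a$ in a basis of $\mathcal J_j$, expand the equation $aG=0$ in a $\mathbb Q$-basis of $K_j$, treating the coefficients of $G$ as rational unknowns. Solve the resulting rational equations together, for all $j$.

Step 3 succeeds by Lemma 1(3). Indeed, the difference between the scalars on two given subspaces is a nonzero polynomial in $t$ of degree below $c$, so fewer than $c^3$ values of $t$ fail. Lemma 3 shows that the output is correct.

For fixed $q$, the dimension $N$ is polynomial in $\ell$. Bases of $\mathcal B$ and $\mathcal A$ are found by extending words one letter at a time and keeping the independent products. These words have length below $\ell^2$ and $N^2$, respectively, so the entries have polynomial bit size.

Each $\beta_j$ and $\lambda_j$ is an eigenvalue of a rational matrix of polynomial bit size, and $[K_j:\mathbb Q]\le\ell N$. Factorization, real root isolation and linear algebra over such fields take polynomial time [21,22]. Step 5 avoids forming the compositum of the $K_j$, whose degree could be exponential. The whole algorithm therefore runs in deterministic polynomial time, which completes the proof of Theorem 1.

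## Appendix B: Examples

### 1. Example: Attaining the memory bound

Put $d_i=\lceil\sqrt{\ell_i}\rceil$ and $\ell=\sum_i\ell_i$. On $\mathbb C^{d_i}$, choose linearly independent traceless Hermitian matrices $\Gamma_1,\dots,\Gamma_{\ell_i-1}$, and let $\Gamma_{\ell_i}$ be minus their sum. For small $\epsilon>0$, the $\ell_i$ effects
$$M_{ia}=I/\ell_i+\epsilon\Gamma_a$$
are positive definite and linearly independent, and they sum to $I$. Let $\sigma_{ia}=M_{ia}/\operatorname{tr}M_{ia}$. On $\bigoplus_i\mathbb C^{d_i}$, define
$$A_{(i,a,j,b)}(\rho)=\frac1\ell\operatorname{tr}(M_{ia}\rho)\,\sigma_{jb},\qquad\sigma_0=\frac1\ell\sum_{j,b}\sigma_{jb}.$$

The output is a stationary Markov chain. The pairs $(j,b)$ are independent and uniform, and each pair $(i,a)$ depends only on the preceding $(j,b)$ and fresh randomness. The process is therefore ergodic.

The label $j$ in $X_{-1}$ equals the label $i$ in $X_0$, so its values define common events. Given this label, the joint law of past and future is equivalent to the product of its marginals, because every $\operatorname{tr}(M_{ia}\sigma_{ib})$ is positive. There is thus no finer common event.

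Block $i$ has $\ell_i$ conditional futures. They are linearly independent, since the Gram matrix of the $M_{ia}$ is nonsingular. The block ranks are therefore $\ell_1,\dots,\ell_s$, and the model attains the bound of Theorem 2. This proves Theorem 3.

### 2. Example: The word length for equivalence is optimal

Let $L=d^2+d'^2$. Take nodes $z_1=\tfrac12$ and $z_2=\tfrac12+t$, together with distinct $z_3,\dots,z_L\in(0,\epsilon)$. Put $c_i=\prod_{j\ne i}(z_i-z_j)^{-1}$. Lagrange interpolation gives
$$\sum_ic_iz_i^n=0\quad(0\le n\le L-2),\qquad\sum_ic_iz_i^{L-1}=1.$$

Split the indices into a set $J\ni1$ of size $d^2$ and a set $J'\ni2$ of size $d'^2$. Let $c=\sum_{i\in J}c_i$. Put $b_i=c_i/c$ on $J$, and $b_i=-c_i/c$ on $J'$. As $t\downarrow0$ with the other nodes fixed, only $c_1$ and $c_2$ diverge. Hence $c\ne0$ for small $t$, the weights $b_1,b_2$ tend to $1$, and all other $b_i$ tend to $0$. The sequences
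$$s_n=\sum_{i\in J}b_iz_i^n,\qquad s'_n=\sum_{i\in J'}b_iz_i^n$$
start at $1$, agree for $n\le L-2$, and differ at $n=L-1$.

To realize $s_n$, take a basis $\{\Gamma_i:i\in J\setminus\{1\}\}$ of the traceless Hermitian $d\times d$ matrices. Put $e_1=I/d$ and $e_i=\Gamma_i+\theta I/d$, and define $A_0(e_i)=z_ie_i$. As $\epsilon,\theta,t\to0$, this map tends to $\rho\mapsto\operatorname{tr}(\rho)I/(2d)$, which halves the trace and has a positive definite Choi matrix. So $A_0$ is completely positive and trace non-increasing for all sufficiently small parameters.

Fix such $\epsilon,\theta>0$ and the nodes $z_3,\dots,z_L$. For small $t$,
$$\sigma_0=b_1e_1+\sum_{i\in J\setminus\{1\}}(b_i/\theta)\,e_i$$
is a density operator, and $\operatorname{tr}A_0^n(\sigma_0)=s_n$. Complete the model with $A_1(\rho)=[\operatorname{tr}\rho-\operatorname{tr}A_0(\rho)]\,\sigma_0$. Realize $s'_n$ in dimension $d'$ in the same way, with index $2$ in place of $1$.

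In the first model, a word has probability equal to a product of factors $s_n-s_{n+1}$, one for each segment $0^n1$, and a factor $s_n$ for its final run $0^n$. The same holds with $s'_n$ in the second. The models therefore agree through length $L-2$ and differ on $0^{L-1}$. This proves Proposition 4(1).

### 3. Examples: Hard comparisons

It is PSPACE-complete to decide whether $k\ge2$ deterministic finite automata accept a common word [23]. Let model $i$ stop with probability $\tfrac12$ at each step. Otherwise it emits a uniformly random letter and feeds it to automaton $i$. After stopping, it repeats a shared symbol $\#$ if the automaton accepts, and a private symbol $\#_i$ if not. Then $p_1\cdots p_k$ is a likelihood identity exactly when no common word exists. This proves Proposition 4(2).

Given a quantum measurement with rational Kraus operators, it is undecidable whether some finite sequence of outcomes has probability zero from the maximally mixed state [24]. Let $P_2$ repeat this measurement, stopping with probability $\tfrac12$ before each step and then emitting $\#$ forever. Define $P_1$ in the same way, but with uniformly random outcomes. Both have rational QHMMs, and both are carried by the countably many records $w\#\#\cdots$. Each such record has positive $P_1$-probability. Hence $P_1\ll P_2$ exactly when every outcome sequence can occur. This proves Proposition 4(3).

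## References

[1] D. Blackwell and L. Koopmans, On the identifiability problem for functions of finite Markov chains, Ann. Math. Statist. **28**, 1011 (1957).

[2] D. R. Upper, *Theory and Algorithms for Hidden Markov Models and Generalized Hidden Markov Models*, Ph.D. thesis, University of California, Berkeley (1997).

[3] P. M. Riechers and T. J. Elliott, Identifiability and minimality bounds of quantum and post-quantum models of classical stochastic processes, arXiv:2509.03004.

[4] T. Chen and S. Kiefer, On the total variation distance of labelled Markov chains, CSL-LICS (2014), arXiv:1405.2852.

[5] T. Benoist, L. Greggio and C. Pellegrini, Exponentially fast selection of sectors for quantum trajectories beyond non demolition measurements, arXiv:2407.18864.

[6] M. Fanizza, J. Lumbreras and A. Winter, Quantum theory in finite dimension cannot explain every general process with finite memory, Commun. Math. Phys. **405**, 50 (2024).

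[7] D. Blackwell and L. Dubins, Merging of opinions with increasing information, Ann. Math. Statist. **33**, 882 (1962).

[8] Y. Guivarc'h and A. Raugi, Frontière de Furstenberg, propriétés de contraction et théorèmes de convergence, Z. Wahrsch. Verw. Gebiete **69**, 187 (1985).

[9] T. Benoist, M. Fraas, Y. Pautrat and C. Pellegrini, Invariant measure for quantum trajectories, Probab. Theory Relat. Fields **174**, 307 (2019).

[10] E. Hrushovski, J. Ouaknine, A. Pouly and J. Worrell, Polynomial invariants for affine programs, LICS (2018).

[11] L. Li and D. Qiu, A polynomial-time algorithm for the equivalence between quantum sequential machines, arXiv:quant-ph/0604085.

[12] M. Zonnios, A. Boyd and F. C. Binder, Quantum generation of stochastic processes: spectral invariants and memory bounds, New J. Phys. **27**, 064507 (2025).

[13] G. Berk, J. Thompson and M. Gu, Isolating cause in a quantum world, arXiv:2611.40329.

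[14] J. Slim, Memory separations from a collective-spin quantum register, arXiv:2610.08038.

[15] P. Gács and J. Körner, Common information is far less than mutual information, Probl. Control Inf. Theory **2**, 149 (1973).

[16] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson and R. R. Thomas, Positive semidefinite rank, Math. Program. **153**, 133 (2015).

[17] Y. Guivarc'h and É. Le Page, Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions, Ann. Inst. H. Poincaré Probab. Statist. **52**, 503 (2016).

[18] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences* (SIAM, 1994), Chap. 1.

[19] M. P. Schützenberger, On the definition of a family of automata, Inf. Control **4**, 245 (1961).

[20] K. Friedl and L. Rónyai, Polynomial time solutions of some problems in computational algebra, STOC (1985).

[21] H. W. Lenstra, Jr., Algorithms in algebraic number theory, Bull. Amer. Math. Soc. **26**, 211 (1992).

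[22] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. (Springer, 2006).

[23] D. Kozen, Lower bounds for natural proof systems, FOCS (1977).

[24] J. Eisert, M. P. Müller and C. Gogolin, Quantum measurement occurrence is undecidable, Phys. Rev. Lett. **108**, 260501 (2012).
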